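\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Circ}{\mathit{Circ}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\ab}{\mathit{ab}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Z}{\mathbb{Z}}

\title{Interpolation Theorems for First-Order Circumscription:\\
A Classification by Signature and by Quantifier Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Craig's theorem, every classical entailment passes through a sentence in the
vocabulary shared by premise and conclusion. Amir (2002) stated an analogue for
circumscription: a query entailed by the circumscription of $T$ is also entailed
by the circumscription of some set of consequences of $T$ that mention only
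shared or minimized symbols. We show that this is false in first-order logic, and
we determine exactly the finite shared signatures for which it is true, in
first-order logic with equality and under arbitrary priorities. Apart from one
necessary exception, these signatures also have uniform interpolants (possibly
infinite) that respect the polarities of predicates. We then answer Amir's
question about finite interpolants by determining the signatures that guarantee
them, for smooth theories and for all theories. Finally, for relational queries
in the language of the theory, we determine the quantifier prefixes that
guarantee an interpolant, and those that guarantee a finite one when the theory
is smooth.
\end{abstract}

\section{Introduction}

Craig's interpolation theorem \cite{Craig} lets us derive a consequence of a
theory from a summary that uses only the symbols shared by the two. Amir
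\cite{Amir} proposed theorems of this kind for nonmonotonic reasoning. His main
theorem for \emph{circumscription} \cite{McC80,McC86} is
\cite[Theorem~3.8]{Amir}. It asserts that whenever
$\Circ[T;P;Q]\models\varphi$, there is a set of sentences $\gamma$ in the
signature $L(T)\cap(L(\varphi)\cup P)$ with
\[
  T\models\gamma\qquad\mbox{and}\qquad \Circ[\gamma;P;Q]\models\varphi ,
\]
and that the set of all consequences of $T$ in that signature will do. Amir asked
when $\gamma$ can be finite, conjectured that this requires \emph{smoothness},
and asked about prioritized circumscription.

His theorem is correct for propositional logic. In first-order logic (FOL) it
fails: there is a smooth theory, with one minimized propositional letter, for
which no $\gamma$ works (Example~\ref{ex:main}). The proof of
\cite[Theorem~3.7]{Amir} treats an elementary extension of a minimal model as
minimal, which it need not be. In this paper we construct different interpolants
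and find the exact range of the theorem. All our theorems allow a partial order
of priorities on $P$.

Give a set of symbols \emph{rank} $0$ if it contains only propositional letters
and constants, rank $1$ if it also contains unary predicates but nothing else,
and rank $2$ otherwise. Fix a finite shared signature that includes
$P\neq\emptyset$. Let $p$, $v$ and $f$ be the ranks of its minimized, varied and
fixed parts. The theory and the query may use any further symbols of their own.
Our main result (Theorem~\ref{thm:signatures}) is the following classification.

\begin{center}
\begin{tabular}{ll}
\hline
There is always & if and only if\\
\hline
an interpolant & $v+f\le 2$\\
one interpolant for all queries & $v+f\le 2$, and no shared\\
 & \quad constant varies if $f=2$\\
a finite interpolant, for smooth $T$ & $p=v=0$, or $p,v,f\le 1$\\
a finite interpolant, for all $T$ & $p=0$, and $v=0$ or $v,f\le 1$\\
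\hline
\end{tabular}
\end{center}

The second line covers two common policies, for symbols of all arities: no shared
symbol varies, or no shared symbol is fixed. In that line the interpolant can
also be made to respect polarities, in the manner of Lyndon \cite{Lyndon}
(Theorem~\ref{thm:uniform}).

The form of the query can replace these conditions on the signature. Consider
queries in the language of $T$ whose only function symbols are fixed constants.
Interpolants always exist exactly for the prefixes $\forall^*$, $\exists^*$ and
$\exists^*\forall$. For smooth theories, finite interpolants always exist exactly
for the prefixes $\exists^*$ and $\exists^*\forall$
(Theorem~\ref{thm:prefixes}).

As in Amir's Theorem~3.8, an interpolant must yield the query, but its
circumscription may have consequences that the circumscription of $T$ lacks. This
cannot be avoided in general, contrary to \cite[Theorem~3.11]{Amir}
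(Example~\ref{ex:converse}).

The closest later work is that of Gabbay and Schlechta \cite{GS}. They give
sufficient conditions for this form of interpolation in preferential logics over
product spaces of valuations, assuming that the relevant projections are
definable. Gabbay, Pearce and Valverde \cite{GPV} prove interpolation theorems
for equilibrium logic, in the first-order case again under a definability
assumption. Forgetting in propositional circumscription is studied in
\cite{WWWZ}. The idea of treating circumscription by projections that are
sensitive to polarity comes from Lang, Liberatore and Marquis \cite{LLM} and,
with second-order operators, from Wernhard \cite{Wernhard}. Our difficulty is
that the projection of a first-order theory can be stronger than its set of
first-order consequences, a gap familiar from the theory of forgetting
\cite{ZZ}. We know of no earlier correction of Amir's theorem, and of no earlier
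classification of the kind given here.

\section{Logical Preliminaries}

We work in FOL with equality, $\top$ and $\bot$, over countable signatures. A
\emph{theory} is any set of sentences. We write $L(T)$ for the set of nonlogical
symbols of $T$, and $\Cn^\Sigma(T)$ for the set of its consequences in a
signature $\Sigma$. The universe of a structure $M$ is $U(M)$. The symbols
$\equiv$ and $\preceq$ denote elementary equivalence and elementary substructure
\cite{Hodges}. Constants count as function symbols. Propositional \emph{letters}
are predicates of arity $0$; a true letter has one tuple and a false letter is
empty.

The \emph{signed signature} $\Lambda(T)$ contains $R^+$ if the predicate $R$
occurs positively in $T$, and $R^-$ if it occurs negatively. It contains both
$g^+$ and $g^-$ for every function symbol $g$ of $T$. Equality is not recorded.
In every set $\Theta$ of signed symbols, a function symbol has both signs or
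neither. We write $N\sqsubseteq_\Theta M$ if $U(N)=U(M)$, $s^N\subseteq s^M$ for
$s^+\in\Theta$, and $s^N\supseteq s^M$ for $s^-\in\Theta$. In that case every
sentence $\psi$ with $\Lambda(\psi)\subseteq\Theta$ that holds in $N$ holds in
$M$.

A signature is \emph{monadic} if it has rank at most $1$. The \emph{type} of an
element records which unary predicates hold of it and which constants denote it.
We use two classical facts about finite monadic signatures.
\begin{itemize}
\item[(M1)] Two structures are elementarily equivalent iff they agree on the
letters, and each type is realized the same finite number of times in both or
infinitely often in both. Hence countable equivalent structures are isomorphic.
\item[(M2)] A second-order sentence in which all symbols, free or quantified, are
monadic is equivalent to a first-order sentence in its free symbols
\cite{Behmann}.
\end{itemize}

We also need the Craig--Lyndon theorem. For this formulation, combine
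\cite[Theorem~2.5]{tCC} with compactness.

\begin{theorem}[\cite{Craig,Lyndon}]\label{thm:craig}
If $T\models\varphi$, then there is a sentence $\theta$ with
$\Lambda(\theta)\subseteq\Lambda(T)\cap\Lambda(\varphi)$ such that
$T\models\theta$ and $\theta\models\varphi$.
\end{theorem}

\section{Circumscription}

\subsection{Prioritized Circumscription: Overview}

Let $P$ be a finite set of \emph{minimized} predicates, strictly partially
ordered by priority. Let $Q$ be a set of \emph{varied} symbols, disjoint from
$P$. All other symbols are \emph{fixed}.

\begin{definition}
We write $M<N$ if $M$ and $N$ have the same universe and agree on the fixed
symbols, the set $D=\{R\in P: R^M\neq R^N\}$ is nonempty, and
$R^M\subsetneq R^N$ for every $R$ of maximal priority in $D$. We write
$\Circ[T;P;Q]\models\varphi$ if $\varphi$ holds in all $<$-minimal models of $T$.
The theory $T$ is \emph{smooth} if each of its models is minimal or lies above a
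minimal model.
\end{definition}

We abbreviate $\Circ[T;P;Q]$ to $\Circ[T]$. The empty priority order gives
parallel circumscription, the case considered in \cite{Amir}. An order by levels
gives prioritized circumscription \cite{Lif85}. For general partial orders see
\cite{Grosof,BLW}.

The relation $<$ is transitive. Indeed, if $M<N<K$, a predicate of maximal
priority among those that change in either step grows in at least one step and
loses no tuple in the other. Also, if $L(T)\cup P\subseteq\Sigma$, then being a
minimal model of $T$ depends only on the reduct to $\Sigma$, and it can be tested
among $\Sigma$-structures.

Throughout, $\Sigma\supseteq P$ is a finite \emph{shared signature}. We put
$V=\Sigma\cap Q$ and $F=\Sigma\setminus(P\cup Q)$, and let $p,v,f$ be the ranks
of $P,V,F$.

\begin{definition}
A \emph{query} for $T$ is a sentence $\varphi$ with
$L(\varphi)\cap L(T)\subseteq\Sigma$. It is \emph{entailed} if
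$\Circ[T]\models\varphi$. An \emph{interpolant} for it is a theory $\gamma$ such
that
\[
  L(\gamma)\subseteq L(T)\cap\Sigma,\qquad T\models\gamma,\qquad
  \Circ[\gamma]\models\varphi .
\]
A \emph{uniform interpolant} for $T$ is one that serves all entailed queries.
\end{definition}

Amir's interpolants are the case $\Sigma=P\cup(L(T)\cap L(\varphi))$.

\begin{definition}
$\Sigma$ is \emph{tame} if $v+f\le2$ and, in case $f=2$, $V$ contains no
constant. Equivalently, one of the following holds:
\[
\mbox{(a) $V$ consists of letters;\qquad (b) $f=0$;\qquad (c) $v,f\le1$.}
\]
\end{definition}

\paragraph{A normalization.}
When we construct interpolants, we may assume that \emph{every $R\in P$ occurs
positively in $T$, and that $\Sigma\subseteq L(T)$}.

To see this, consider any theory in which $R\in P$ has no positive occurrence.
Emptying $R$ preserves its models. So its minimal models are the structures in
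which $R$ is empty and which are minimal, with respect to $P\setminus\{R\}$, for
the theory with $R$ replaced by $\bot$. If $T$ is such a theory, make this
replacement in $T$ and in the queries, and delete $R$ from $P$. Add valid
equations so that $T$ loses no function symbol. The new theory follows from $T$,
and it is smooth if $T$ is. An interpolant for the new problem does not contain
$R$, so by the same observation it is an interpolant for the old one. After all
such deletions, replace $\Sigma$ by $\Sigma\cap L(T)$. The hypotheses of our
existence theorems survive these changes.

\subsection{Model Theory}

We begin with a signed version of a standard fact about reducts (compare
\cite[Theorem~3.4]{Amir}, taken from \cite{Hodges}).

\begin{lemma}\label{lem:amalgam}
Let $\Theta$ be a finite set of signed symbols. Suppose that $M$ satisfies every
consequence $\psi$ of $T$ with $\Lambda(\psi)\subseteq\Lambda(T)\cap\Theta$. Then
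there are $M^*\succeq M$ and $N\models T$ with $N\sqsubseteq_\Theta M^*$.
\end{lemma}

\begin{proof}
Let $T'$ be a copy of $T$ in new, primed symbols. Let the sentence $\lambda$ say
that $s'\subseteq s$ for $s^+\in\Theta$ and that $s\subseteq s'$ for
$s^-\in\Theta$. It suffices to show that $T'\cup\{\lambda\}$ is consistent with
the elementary diagram of $M$. If it is not, then $T'\models\lambda\imp\chi$ for
an unprimed sentence $\chi$ false in $M$. The primed symbols occur in
$\lambda\imp\chi$ with exactly the signs listed in $\Theta$.
Theorem~\ref{thm:craig} therefore gives a consequence $\psi$ of $T$ with
$\Lambda(\psi)\subseteq\Lambda(T)\cap\Theta$ and $\psi'\land\lambda\models\chi$.
Expand $M$ by interpreting each $s'$ as $s$. Then $\psi'$ and $\lambda$ hold and
$\chi$ fails, a contradiction.
\end{proof}

A structure is \emph{$P$-finite} if every predicate of $P$ has finitely many
tuples in it, and \emph{$P$-infinite} otherwise. The next lemma copies a
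$P$-finite reinterpretation of $P\cup V$ from an elementary extension back to the
original universe.

\begin{lemma}\label{lem:pullback}
Let $\Sigma$ be tame and let $M\preceq M^*$ be infinite $\Sigma$-structures. Let
$K$ be a $P$-finite $\Sigma$-structure with the universe and the fixed symbols of
$M^*$, all of whose $P$-tuples lie in $U(M)$. Then there is $M'\equiv K$ with the
universe and the fixed symbols of $M$, such that $R^{M'}=R^K$ for all $R\in P$.
\end{lemma}

\begin{proof}
Let $A\subseteq U(M)$ be the finite set of entries of $P$-tuples of $K$ and
values of fixed constants. Name its elements by new constants. Each $R^K$, for
$R\in P$, is definable from these names by equalities. So it suffices to
interpret $V$ on $U(M)$ so that the result is equivalent to $K$ in the signature
consisting of $V$, $F$ and the names. We follow the three cases of tameness.

(a) Copy the truth values of the letters in $V$, and use $M\preceq M^*$.

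(b) By the L\"owenheim--Skolem theorems, the theory of $K$ with the names has a
model of cardinality $|U(M)|$. Transport it to $U(M)$ by a bijection that gives
each name its intended value. The fixed constants and letters then have their
values from $M$.

(c) Partition $U(M^*)$ by types with respect to $F$ and the names. Since
$M\preceq M^*$, each class $C$ is finite and contained in $U(M)$, or else
$C\cap U(M)$ is infinite. Color each element by its type with respect to $V$ in
$K$. Keep the colors on the finite classes. For an infinite class $C$, color
$C\cap U(M)$ so that each color occurs the same finite number of times as in $C$,
or infinitely often in both. This is possible because there are finitely many
colors, and at least one occurs infinitely often in $C$. The colors interpret the
unary predicates and constants of $V$. Copy the letters from $K$ and apply (M1).
\end{proof}

\subsection{Interpolation in Circumscription}

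This subsection contains two interpolation theorems. The first gives uniform
interpolants for tame signatures. The second treats one query at a time and
reaches further.

Both use the same device. We weaken a theory until its minimal models stay
minimal in elementary extensions. Let $\beta_n$ say that the predicates of $P$
have more than $n$ tuples altogether. It can be written with equality and
positive occurrences of these predicates. For a theory $\Gamma$, put
\[
  \Gamma^\circ=\{\beta_n\lor\psi\ :\ \psi\in\Gamma,\ n\ge0\}.
\]
The models of $\Gamma^\circ$ are the models of $\Gamma$ together with all
$P$-infinite structures.

\begin{lemma}\label{lem:persist}
Let $\Sigma$ be tame, let $L(\Gamma)\subseteq\Sigma$, and let $M$ be a minimal
model of $\Gamma^\circ$. Then $M$ is $P$-finite, and every $M^*\succeq M$ is a
minimal model of $\Gamma$.
\end{lemma}

\begin{proof}
We may work with $\Sigma$-structures. Deleting one tuple from an infinite
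relation leaves it infinite, so no $P$-infinite structure is minimal for
$\Gamma^\circ$. Thus $M$ is $P$-finite and satisfies $\Gamma$. It is minimal for
$\Gamma$ because $\Gamma\models\Gamma^\circ$. If $M$ is finite, then $M^*=M$ and
we are done.

Let $M$ be infinite. We have $M^*\models\Gamma$, and $R^{M^*}=R^M$ for $R\in P$
because these relations are finite. Suppose that $K<M^*$ and $K\models\Gamma$. We
find a model $M'<M$ of $\Gamma^\circ$, which is a contradiction.

If $R^K\subseteq R^M$ for every $R\in P$ of positive arity, then
Lemma~\ref{lem:pullback} provides $M'$.

Otherwise obtain $M'$ from $M$ by reinterpreting each $R\in P$ as $R^K$ if
$R^K\subseteq R^M$, and as the full relation if not. In the second case
$R^{M'}\ne R^M$, since $R$ is either a letter false in $M$ or a finite relation
on an infinite set. So $M'$ differs from $M$ on the same minimized predicates on
which $K$ differs from $M^*$. Those of maximal priority fall under the first
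case, whence $M'<M$. Some predicate of positive arity falls under the second
case. Thus $M'$ is $P$-infinite and satisfies $\Gamma^\circ$.
\end{proof}

\begin{theorem}[Uniform Lyndon Interpolation]\label{thm:uniform}
Let $\Sigma$ be tame. Let $\Theta$ be a set of signed symbols from $\Sigma$ that
contains $R^+$ for all $R\in P$. For every theory $T$ there is a theory $\gamma$
with $T\models\gamma$ and $\Lambda(\gamma)\subseteq\Lambda(T)\cap\Theta$ such
that
\[
  \Circ[T]\models\varphi\quad\mbox{implies}\quad\Circ[\gamma]\models\varphi
\]
for every sentence $\varphi$ with
$\Lambda(\varphi)\cap\Lambda(T)\subseteq\Theta$. In particular, $T$ has a uniform
interpolant.
\end{theorem}

\begin{proof}
Normalize $T$. Let $\Gamma$ be the set of its consequences $\psi$ with
$\Lambda(\psi)\subseteq\Lambda(T)\cap\Theta$, and put $\gamma=\Gamma^\circ$. Then
$T\models\gamma$, and $\gamma$ has the required signs.

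Let $\varphi$ be as stated, with $\Circ[T]\models\varphi$, and let $M$ be a
minimal model of $\gamma$. By Lemma~\ref{lem:persist}, $M\models\Gamma$. Put
$\Theta'=\Theta\cup\Lambda(\varphi)$, so that
$\Lambda(T)\cap\Theta'=\Lambda(T)\cap\Theta$. Lemma~\ref{lem:amalgam} gives
$M^*\succeq M$ and $N\models T$ with $N\sqsubseteq_{\Theta'}M^*$.

We claim that $N$ is a minimal model of $T$. Suppose that $N'<N$ and
$N'\models T$. Let $K$ interpret $P\cup Q$ as $N'$ does and the fixed symbols as
$M^*$ does. Then $N'\sqsubseteq_{\Theta'}K$, so $K\models\Gamma$. Let $K_0$ be
$M^*$ with $P$ interpreted as in $N$. Then $K<K_0$, because $N'<N$. Also
$K_0=M^*$ or $K_0<M^*$, because $R^N\subseteq R^{M^*}$ for all $R\in P$. Hence
$K<M^*$, contrary to Lemma~\ref{lem:persist}.

It follows that $N\models\varphi$. Since $\Lambda(\varphi)\subseteq\Theta'$, we
get $M^*\models\varphi$, and so $M\models\varphi$. For the last assertion, let
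$\Theta$ contain both signs of every symbol of $\Sigma$.
\end{proof}

If $T$ is recursively enumerable, then so is this $\gamma$. Enumerating it takes
only classical deduction.

To go beyond tame signatures, we first interpolate in $\Sigma_0=P\cup F$, which
is always tame, and then restore the varied symbols. Call a $\Sigma$-sentence
$\theta$ \emph{projectable} if every $\Sigma_0$-structure that satisfies
$\Cn^{\Sigma_0}(\theta)$ can be expanded to a model of $\theta$. This holds, in
particular, if the second-order sentence $\exists V\,\theta$ is equivalent to a
first-order one.

\begin{lemma}\label{lem:lift}
Let $\Sigma\subseteq L(T)$ and let $\varphi$ be an entailed query. Suppose that
for every $\Sigma_0$-sentence $\delta$ with $T\cup\{\delta\}\models\varphi$ there
is a projectable $\theta$ with $T\cup\{\delta\}\models\theta$ and
$\theta\models\varphi$. Then $\varphi$ has an interpolant.
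\end{lemma}

\begin{proof}
List these sentences $\delta$ as $\delta_0,\delta_1,\ldots$, and choose a
corresponding $\theta_j$ for each. Put
\[
  \varepsilon_j=\delta_j\land\bigwedge_{i<j}\neg\delta_i,\qquad
  \Gamma_0=\Cn^{\Sigma_0}(T),\qquad
  \Gamma=\Gamma_0\cup\{\varepsilon_j\imp\theta_j: j\ge0\}.
\]
Then $T\models\Gamma$. We show that $\Gamma^\circ$ is an interpolant.

First, \emph{every minimal model $M$ of $\Gamma_0^\circ$ satisfies some
$\varepsilon_j$.} Otherwise $M$ satisfies no $\delta_j$. If $\chi$ is a
$\Sigma_0$-consequence of $T\cup\{\neg\varphi\}$, then $\neg\chi$ is one of the
$\delta_j$, so $M\models\chi$. By Lemma~\ref{lem:amalgam}, some $M^*\succeq M$
agrees on $\Sigma_0$ with a model $N$ of $T\cup\{\neg\varphi\}$. As $\varphi$ is
entailed, $N$ is not minimal for $T$, and hence not minimal for $\Gamma_0$. Then
neither is $M^*$. This contradicts Lemma~\ref{lem:persist} for the signature
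$\Sigma_0$.

Second, \emph{every model $M$ of $\Gamma_0^\circ$ becomes a model of
$\Gamma^\circ$ when $V$ is suitably reinterpreted.} No change is needed if $M$ is
$P$-infinite or satisfies no $\varepsilon_j$. Otherwise $M$ satisfies $\Gamma_0$
and exactly one $\varepsilon_j$. For each $\chi\in\Cn^{\Sigma_0}(\theta_j)$ the
sentence $\delta_j\imp\chi$ belongs to $\Gamma_0$, so $M\models\chi$. By
projectability we can reinterpret $V$ to make $\theta_j$ true. This affects
neither $\Gamma_0$ nor any $\varepsilon_i$.

Now let $M$ be a minimal model of $\Gamma^\circ$. By the second claim it is a
minimal model of $\Gamma_0^\circ$. So it is $P$-finite, and it satisfies some
$\varepsilon_j$ by the first claim. Being $P$-finite, it satisfies $\Gamma$,
hence $\theta_j$, and hence $\varphi$.
\end{proof}

For a $\Sigma$-sentence $\chi$, let $\dn\chi$ be the second-order
$\Sigma$-sentence that holds in $M$ iff some $M'<M$ satisfies $\chi$. Call a
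sentence \emph{relational} if its only function symbols are fixed constants. From
now on the prefix class $\exists^*\forall$ includes $\exists^*$.

The next lemma adapts a known elimination of predicate quantifiers (see
\cite{EGG} for the prefix $\exists^*\forall$, and \cite{KP} for the
circumscription of existential sentences). We give the proof because we need
priorities.

\begin{lemma}\label{lem:elim}
If $\chi$ is a relational $\exists^*\forall$ sentence over $\Sigma$, then
$\exists V\chi$ and $\dn\chi$ are equivalent to first-order sentences over
$\Sigma_0$.
\end{lemma}

\begin{proof}
Consider a relational sentence $\exists\bar x\,\forall y\,\alpha$, with $\alpha$
quantifier-free. Quantify some of its predicates $\bar X$ existentially, some of
them under bounds $X\subseteq R$ with $R$ unquantified. We show that the result
is first-order.

Fix values $\bar a$ for $\bar x$, and let $A$ consist of these and the values of
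the constants. The truth of $\alpha(\bar a,b)$ depends only on tuples over
$A\cup\{b\}$. For distinct $b,b'$, a tuple over both $A\cup\{b\}$ and
$A\cup\{b'\}$ is a tuple over $A$. So suitable $\bar X$ exist iff we can choose
$\bar X$ on the tuples over $A$ so that, for every $b$, the choice extends to the
tuples over $A\cup\{b\}$, respecting the bounds and making $\alpha(\bar a,b)$
true. (All remaining tuples are left out of $\bar X$.) Each of these choices is a
truth assignment to a fixed finite set of atoms. Its compatibility with equality
and with the bounds is a quantifier-free condition. The whole condition is
therefore first-order.

This settles $\exists V\chi$. Write $\dn\chi$ as a disjunction over the nonempty
antichains $D$ of $P$, where $D$ is the set of changed predicates of maximal
priority. In the disjunct for $D$, each $R\in D$ is replaced by a variable
$X\subsetneq R$. The predicates in $V$ and those below a member of $D$ are
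replaced by unbounded variables, and the others are unchanged. Strictness is
expressed by $\exists\bar u\,(R(\bar u)\land\neg X(\bar u))$, which joins the
existential block. Each disjunct now has the form just treated.
\end{proof}

\begin{theorem}[Interpolation for a Single Query]\label{thm:single}
Let $T$ be any theory. An entailed query $\varphi$ has an interpolant if
\begin{enumerate}
\item $v+f\le2$, or
\item $L(\varphi)\subseteq L(T)$ and $\varphi$ is relational with prefix
$\forall^*$ or $\exists^*\forall$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $T$.

(1) If $v\ge1$, then $\Sigma$ is tame and Theorem~\ref{thm:uniform} applies. If
$v=0$, then quantification over $V$ is first-order, so every $\Sigma$-sentence is
projectable. Theorem~\ref{thm:craig}, applied to
$T\cup\{\delta\}\models\varphi$, supplies the sentences $\theta$ that
Lemma~\ref{lem:lift} needs.

(2) Here $\varphi$ is a $\Sigma$-sentence. By Lemma~\ref{lem:lift} with
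$\theta=\varphi$, it suffices to show that it is projectable. For the prefix
$\exists^*\forall$ use Lemma~\ref{lem:elim}. Let $\varphi$ be universal, and let
$M$ be a $\Sigma_0$-structure satisfying $\Cn^{\Sigma_0}(\varphi)$. By
Lemma~\ref{lem:amalgam}, some elementary extension of $M$ expands to a model of
$\varphi$. The varied symbols of $\varphi$ are predicates. Restricting them to
$U(M)$ gives a substructure in the signature of $\varphi$, and this substructure
satisfies $\varphi$.
\end{proof}

\section{Finite Interpolants}

The interpolants constructed so far are infinite in general, even for finite $T$.
Here we give three conditions under which a smooth theory has finite ones. If
$p=0$, then $P$ has finitely many valuations, so every theory is smooth.

\begin{theorem}[Finite Interpolation]\label{thm:finite}
Let $T$ be smooth. An entailed query $\varphi$ has an interpolant consisting of
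one sentence if
\begin{enumerate}
\item $L(\varphi)\subseteq L(T)$ and $\varphi$ is relational with prefix
$\exists^*\forall$, or
\item $p,v,f\le1$, or
\item $p=v=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $T$. For (1) and (2) it suffices to find a $\Sigma$-sentence $\chi$
such that
\begin{equation}\label{eq:chi}
  \chi\models\varphi,\qquad T\models\chi\lor\dn\chi,\qquad
  \dn\chi\mbox{ is first-order.}
\end{equation}
Indeed, a minimal model of $\chi\lor\dn\chi$ cannot satisfy $\dn\chi$, so
$\chi\lor\dn\chi$ is then an interpolant.

(1) Take $\chi=\varphi$. Smoothness gives $T\models\varphi\lor\dn\varphi$, and
Lemma~\ref{lem:elim} gives the last condition.

(2) By (M2), $\dn\chi$ is first-order for every $\Sigma$-sentence $\chi$. Let $G$
be the set of $\Sigma$-sentences that classically entail $\varphi$.

We claim that every countable minimal model $N$ of $T$ satisfies a member of $G$.
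Otherwise, by compactness, the $\Sigma$-theory of $N$ together with $\neg\varphi$
has a countable model. By (M1), its $\Sigma$-reduct is isomorphic to that of $N$.
So we can falsify $\varphi$ in $N$ by reinterpreting the symbols of
$L(\varphi)\setminus\Sigma$. These lie outside $L(T)\cup P$, so the result is
still a minimal model of $T$. This is impossible, since $\varphi$ is entailed.

By smoothness, every countable model of $T$ satisfies $\chi\lor\dn\chi$ for some
$\chi\in G$. Hence $T\cup\{\neg(\chi\lor\dn\chi):\chi\in G\}$ has no countable
model, and so it is inconsistent. By compactness, finitely many $\chi\in G$
account for this. Since $\dn$ distributes over disjunction, their disjunction
satisfies (\ref{eq:chi}).

(3) Again $\dn\chi$ is always first-order, since it quantifies only over letters
and constants. The relation $<$ induces a finite partial order on the valuations
of $P$. Let $h(M)$ be the height in this order of the valuation in $M$. Then
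$M'<M$ implies $h(M')<h(M)$, and ``$h\le n$'' is a propositional sentence over
$P$. We construct $\Sigma$-sentences $\chi_n$ such that
\begin{itemize}
\item[(i)] every model of $T$ of height less than $n$ satisfies $\chi_n$;
\item[(ii)] $\chi_n\models\varphi\lor\dn\chi_n$.
\end{itemize}
Start with $\chi_0=\bot$. A model of $T$ of height at most $n$ is minimal, or it
lies above a model of $T$ of height less than $n$. By (i),
\[
  T\cup\{h\le n\}\models\varphi\lor\dn\chi_n .
\]
Let $\theta$ be a Craig interpolant for this entailment. It is a
$\Sigma$-sentence, and $\chi_{n+1}=\chi_n\lor\theta$ satisfies (i) and (ii). For
$n=2^{|P|}$, (i) gives $T\models\chi_n$ and (ii) gives
$\Circ[\chi_n]\models\varphi$.
\end{proof}

Part (1) covers unions of conjunctive queries in the language of $T$ whose
constants are fixed, whatever the arities of the predicates.

\section{The Limits of Interpolation}

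We now show that the conditions in our theorems are exact. In this section
$P\ne\emptyset$. The symbols that we introduce outside $\Sigma$ may be either
fixed or varied.

\subsection{Two Constructions}

The first construction forces an interpolant to express a given existential
second-order property. Choose $R_0\in P$ of minimal priority, and write $\ab$ for
$\exists\bar x\,R_0(\bar x)$. Call a structure \emph{flagged} if $R_0$ has
exactly one tuple in it and the other minimized predicates are empty. In any
structure below a flagged one, all of $P$ is empty: only $R_0$ can shrink, and no
predicate has lower priority.

\begin{lemma}\label{lem:flag}
Let $X$ be a tuple of symbols from $V$, let $X'$ be a new copy of it, and let
$\psi(X)$ be a sentence over $F$ and $X$. Then
\[
  T_\psi\ =\ \psi(X')\land(\ab\lor\psi(X))
\]
is smooth, and $\Circ[T_\psi]\models\psi(X)$. If $\gamma$ is an interpolant for
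this query, then a flagged $\Sigma$-structure satisfies $\gamma$ iff it satisfies
$\exists X\psi$.
\end{lemma}

\begin{proof}
In any model of $T_\psi$ we can empty $P$ and interpret $X$ as $X'$. So $T_\psi$
is smooth, and its minimal models are its models with $P$ empty. These satisfy
$\psi(X)$.

A flagged model of $\exists X\psi$ expands to a model of $T_\psi$, so it
satisfies $\gamma$. Conversely, a flagged model of $\gamma$ is minimal, or it
lies above a model of $\gamma$ with $P$ empty, which is minimal. In both cases a
structure with the same universe and fixed symbols satisfies $\psi(X)$.
\end{proof}

The second construction needs no varied symbols. A \emph{solution} of $\psi(X)$
in a structure is an interpretation of $X$ that makes $\psi$ true.

\begin{lemma}\label{lem:full}
Let $R\in P$, let $R'$ be a new copy of it, and let $\psi(R)$ be a sentence over
$F\cup\{R\}$. Suppose that, in every structure, each solution of $\psi$ contains
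an inclusion-minimal solution. Then
\[
  T^\psi\ =\ \psi(R')\land(\forall\bar x\,R(\bar x)\lor\psi(R))
\]
is smooth, and $\Circ[T^\psi]\models\psi(R)$. If $\gamma$ is an interpolant for
this query, then $\gamma$ holds in every model of $\exists R\,\psi$ in which $R$
is full, and every finite model of $\gamma$ satisfies $\exists R\,\psi$.
\end{lemma}

\begin{proof}
In a model of $T^\psi$, the relation $R$ contains a solution, namely $R'$ or $R$
itself. Shrink $R$ to a minimal solution and empty the rest of $P$. The result is
a minimal model, since in a smaller structure $R$ is neither full nor a solution.
This proves smoothness and the entailment.

A $\Sigma$-structure with $R$ full that satisfies $\exists R\,\psi$ expands to a
model of $T^\psi$. A finite model of $\gamma$ is minimal or lies above a minimal
model, and that minimal model satisfies $\psi(R)$.
\end{proof}

To apply the lemmas to all signatures at once, we use the following notation. For
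a predicate $S$ of positive arity, $S[x]$ means $S(x,\ldots,x)$. If the arity is
at least $2$, then $S[x,y]$ means $S(x,y,\ldots,y)$. For a function symbol $S$ of
positive arity, they mean $S(x,\ldots,x)=x$ and $S(x,\ldots,x)=y$, respectively.
On a universe with at least two elements, $S[x]$ can be made to define any set.
If $S$ has rank $2$, then $S[x,y]$ can be made to define the graph of any map
$s$: interpret $S(\bar x)$ as $s(x_1)=x_2$ or as $s(x_1)$.

We use the successor structures $\omega$, $\Z$, their disjoint union $\omega+\Z$,
and the cycles $\Z_n$. Each has a base point $0$, which in $\omega+\Z$ is the
first element of $\omega$. We regard them as $\Sigma$-structures as follows. When
a symbol $E\in F$ of rank $2$ is used, $E[x,y]$ is the successor relation. When a
unary predicate $A\in F$ is used, it is $\{0\}$ unless we say otherwise. We
specify $P$ in each case; the tuple in a flagged structure is $(0,\ldots,0)$. All
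other predicates are empty, and all other functions are constantly $0$. These
interpretations are uniformly definable from $0$ and the successor map. So the
completeness of the usual axioms for successor gives the following facts.
\begin{itemize}
\item[(S1)] The structures on $\omega$ and $\omega+\Z$ are elementarily
equivalent.
\item[(S2)] A sentence that is true on $\Z$ is true on $\Z_n$ for all large $n$.
\end{itemize}

We need five sentences:
\begin{align*}
\psi_1(X):\quad&\forall x\,\exists y\,\bigl(X[y]\land(X[x]\imp E[y,x])\bigr);\\
\psi_2(X):\quad&\exists z\,\forall x\,\forall y\,\bigl(X[z]\land
   \neg(A(x)\land X[x])\land(E[x,y]\imp(X[x]\Leftrightarrow X[y]))\bigr);\\
\psi_3(X):\quad&\forall x\,\forall y\,\bigl(E[x,y]\imp
   (X[x]\Leftrightarrow\neg X[y])\bigr);\\
\psi_4(X):\quad&\mbox{$X[x,y]$ is the graph of an involution without fixed
   points};\\
\psi_5(X):\quad&\mbox{$X[x,y]$ is the graph of an involution exchanging $A$ and
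   its complement.}
\end{align*}
Both $\psi_1$ and $\psi_2$ have a solution on $\omega+\Z$, namely the copy of
$\Z$, and neither has one on $\omega$. Both $\psi_3$ and $\psi_4$ have a solution
on $\Z$, and neither has one on $\Z_n$ for odd $n$.

When $X$ is a predicate, $\psi_2$, $\psi_3$ and $\psi_4$ satisfy the hypothesis
of Lemma~\ref{lem:full}. For $\psi_2$, keep only the tuples $(x,\ldots,x)$ of a
solution that lie in one connected component of the graph $E[x,y]$, ignoring
directions. For $\psi_3$, keep only its tuples $(x,\ldots,x)$ with $x$ incident
to an edge. For $\psi_4$, keep only its tuples $(x,y,\ldots,y)$.

\begin{example}[No interpolant exists]\label{ex:main}
Let $\ab$ be a minimized letter, $X$ a varied unary predicate and $E$ a fixed
binary predicate. Let
\begin{align*}
  \varphi&=\forall x\,\exists y\,\bigl(X(y)\land(X(x)\imp E(y,x))\bigr),\\
  T&=\forall x\,\exists y\,\bigl(X'(y)\land(X'(x)\imp E(y,x))\bigr)
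     \land(\ab\lor\varphi).
\end{align*}
This is $T_{\psi_1}$, so it is smooth and $\Circ[T]\models\varphi$. By
Lemma~\ref{lem:flag}, an interpolant would hold in the flagged structure on
$\omega+\Z$ and fail in the one on $\omega$. This contradicts (S1). So
\cite[Theorem~3.8]{Amir} fails in FOL, even when $T$ and $\varphi$ do not use
equality.
\end{example}

The proof of Lemma~\ref{lem:flag} does not use the assumption that $\gamma$ is
first-order. Any logic that supplies interpolants for all first-order
circumscriptions must therefore express, on flagged structures, every existential
second-order property of the fixed symbols.

\subsection{The Classification}

\begin{theorem}[Classification by Signature]\label{thm:signatures}
Let $\Sigma=P\cup V\cup F$ be finite, with $P$ nonempty and ordered by any
priority order.
\begin{enumerate}
\item Every entailed query of every theory has an interpolant iff $v+f\le2$.
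\item Every theory has a uniform interpolant iff $\Sigma$ is tame.
\item Every entailed query of every smooth theory has a finite interpolant iff
$p=v=0$ or $p,v,f\le1$.
\item Every entailed query of every theory has a finite interpolant iff $p=0$ and
the condition in (3) holds.
\end{enumerate}
Each failure is witnessed by a finite theory, which in (1)--(3) is smooth.
\end{theorem}

\begin{proof}
The conditions are sufficient by Theorems~\ref{thm:single}, \ref{thm:uniform}
and~\ref{thm:finite}, since all theories are smooth when $p=0$. We prove that
they are necessary.

(1) Let $v+f>2$. If $f=2$, then $v\ge1$. Choose $E\in F$ of rank $2$ and $X\in V$
of positive rank, and argue as in Example~\ref{ex:main}.

Otherwise $v=2$ and $f=1$. Choose $X\in V$ of rank $2$ and a unary predicate
$A\in F$, and use $T_{\psi_5}$. Take two flagged structures in which $A$ is
countably infinite and contains the base point $0$, and its complement has
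cardinality $\aleph_0$ and $\aleph_1$, respectively. Interpret the other symbols
trivially, as above. By (M1) the two structures are elementarily equivalent. Only
the first satisfies $\exists X\psi_5$, so by Lemma~\ref{lem:flag} there is no
interpolant.

(2) By (1), it remains to treat the case in which $f=2$ and $V$ contains a
constant $c$. Let $Y$ be a new unary predicate, and put
\[
  T=\psi_1(Y)\land(\ab\lor Y(c)).
\]
In any model we can move $c$ into $Y$ and empty $P$. So $T$ is smooth, and its
minimal models satisfy $Y(c)$. Hence, for every $n$, they satisfy the
$\Sigma$-sentence $\varphi_n$ saying that a directed $E$-walk of length $n$ ends
at $c$.

A uniform interpolant $\gamma$ holds in the flagged structure on $\omega+\Z$,
which expands to a model of $T$. By (S1) it holds in the flagged structure on
$\omega$. That structure, or one below it with $P$ empty, is a minimal model of
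$\gamma$, and so it satisfies every $\varphi_n$. No value of $c$ in $\omega$
allows this.

(3) If the condition fails, then $\max(p,v)\ge1$ and $\max(p,v,f)=2$. If $v\ge1$
and $f=2$, we use (1). The remaining cases are covered by the following theories.
\begin{center}
\begin{tabular}{lll}
\hline
Case & Theory & Structures\\
\hline
$v=2$ & $T_{\psi_4}$, with $X\in V$ of rank $2$ & flagged\\
$p=2$ & $T^{\psi_4}$, with $R\in P$ of rank $2$ & $R$ full\\
$p\ge1$, $f=2$ & $T^{\psi_3}$, with $R\in P$ of positive rank & $R$ full\\
\hline
\end{tabular}
\end{center}
By Lemmas~\ref{lem:flag} and~\ref{lem:full}, an interpolant holds in the
indicated structure on $\Z$, and fails in the corresponding structure on $\Z_n$
for all odd $n$. By (S2) it cannot be finite.

(4) By (3), it remains to treat $p\ge1$. Let $R\in P$ have positive arity, and
let $\lhd$ be a new binary predicate. Let $\sigma$ say that $\lhd$ is a strict
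linear order and that $\forall x\,\exists y\,(x\lhd y\land R[y])$. Deleting one
tuple from $R$ preserves $\sigma$, so $\sigma$ has no minimal model (a phenomenon
known from \cite{EMR}). Put $\varphi=\forall x\forall y\,(x=y)$ and
$T=\sigma\lor\varphi$. Then $\Circ[T]\models\varphi$. A finite interpolant holds
on $\Z$ with $R$ full, and so by (S2) it has a model on $\Z_n$ for some $n\ge2$.
It then has a minimal model with $n$ elements, and this model falsifies
$\varphi$.
\end{proof}

Parts (3) and (4) settle the role of smoothness at the level of signatures. As
Amir conjectured, a signature guarantees finite interpolants only if it makes
every theory smooth. Smoothness alone, however, does not guarantee even an
infinite interpolant. Assuming it secures finite interpolants for exactly one
further family of signatures: the monadic ones with a minimized unary predicate.

\begin{theorem}[Classification by Quantifier Prefix]\label{thm:prefixes}
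Let $\pi$ be a finite string of quantifiers. Consider all shared signatures and
priority orders, all theories $T$, and all entailed relational queries $\varphi$
with prefix $\pi$ and $L(\varphi)\subseteq L(T)$.
\begin{enumerate}
\item An interpolant always exists iff $\pi$ is $\forall^k$, $\exists^k$ or
$\exists^k\forall$ for some $k\ge0$.
\item A finite interpolant always exists for smooth $T$ iff $\pi$ is $\exists^k$
or $\exists^k\forall$ for some $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is given by Theorems~\ref{thm:single}(2) and~\ref{thm:finite}(1). For
necessity, let $P$ consist of one letter, let $V=\{X\}$ with $X$ a unary
predicate, and let $F=\{A,E\}$ with $E$ a binary predicate. A prefix not listed
in (1) contains $\forall\exists$ or $\exists\forall\forall$ as a subsequence. By
Lemma~\ref{lem:flag} and (S1), the queries $\psi_1(X)$ and $\psi_2(X)$ have no
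interpolant for the smooth theories $T_{\psi_1}$ and $T_{\psi_2}$. A prefix not
listed in (2) contains $\forall\exists$ or $\forall\forall$ as a subsequence. By
Lemma~\ref{lem:flag} and (S2), the query $\psi_3(X)$ has no finite interpolant
for the smooth theory $T_{\psi_3}$. Adding vacuous quantifiers gives the prefix
$\pi$.
\end{proof}

Two last examples account for the form of Theorem~\ref{thm:uniform}. The first
shows that the passage from $\Gamma$ to $\Gamma^\circ$ is needed. The second
shows that the implication in that theorem cannot be made an equivalence.

\begin{example}[The set of all consequences can fail]
Let $P=\{R\}$ with $R$ unary, $Q=\emptyset$, $F=\{A,E\}$ and $T=T^{\psi_2}$. The
signature is tame, so the entailed query $\psi_2(R)$ has an interpolant. But
$\Cn^\Sigma(T)$ is not one. By (S1) it holds on $\omega$ with $R$ full. This
model is minimal, because $\Cn^\Sigma(T)$ contains
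$\forall x\,R(x)\lor\psi_2(R)$ and $\psi_2$ has no solution on $\omega$. It
falsifies the query.
\end{example}

\begin{example}[Extra conclusions cannot be avoided]\label{ex:converse}
Minimize a letter $a$ and a binary predicate $E$ in parallel, and vary a unary
predicate $Y$. Let $\lambda$ say that $E$ is a strict linear order, and put
\[
  T=\lambda\land(a\lor\psi_1(Y)),\qquad
  \varphi=(a\land\lambda)\imp\exists x\,\forall y\,\neg E(x,y).
\]
The usual order on $\omega$, with $a$ true, is a minimal model of $T$: no proper
subrelation is a linear order on $\omega$, and $\psi_1$ has no solution in a
well-order. So $\Circ[T]\not\models\varphi$.

Now let $\gamma$ be any set of consequences of $T$ over $\{a,E\}$. A structure
that falsifies $\varphi$ is an infinite linear order with $a$ true. By
compactness, this order is elementarily equivalent to one with an infinite
descending sequence, in which $\psi_1$ has a solution. So making $a$ false yields
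a smaller structure that satisfies $\gamma$. Thus $\Circ[\gamma]\models\varphi$.
Since $T$ has no fixed symbols, this refutes \cite[Theorem~3.11]{Amir} in FOL.
\end{example}

\section{Summary}

Interpolation for first-order circumscription depends on how the varied and the
fixed shared symbols interact. It holds for all theories exactly when their ranks
add up to at most $2$. The arities and priorities of the minimized predicates
play no part in this. Unless a shared constant varies and the fixed shared
symbols have rank $2$, the interpolant can then be chosen uniformly and with
Lyndon's condition on polarities. We also found the signatures that guarantee
finite interpolants, and we classified the prefixes of relational queries in the
language of the theory.

Some questions remain. Our interpolants use equality to count tuples, and we have
not classified interpolation in logic without equality. The finite interpolants
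of Theorem~\ref{thm:finite}(2) come from compactness, and bounds on their size
for decidable classes of theories would be useful. Finally, we have not addressed
Amir's question about first-order versions of his theorems for default logic and
logic programs.

\end{document}
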